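\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\1{{\bf 1}}
\def\R{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rem}{\medskip\noindent{\bf Remark:} }

\begin{document}

\title{A tight lower bound for distributed averaging algorithms with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Olshevsky and Tsitsiklis showed that smooth averaging algorithms need
$\Omega(n^2)$ rounds on a line of $n$ agents if each agent stores one real
number. We extend their theorem to algorithms in which $m$ of the agents keep
arbitrarily many extra variables. Such an algorithm needs
$\Omega\big(n^2/((m+1)\log 2M)\big)$ rounds, where the overshoot $M$ is the
largest factor by which a small initial error can grow. The original theorem is
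the case $m=0$, in which $M=1$ automatically. For overshoot $2$ our bound is
attained for every $m$, up to a constant factor, with one extra variable per
agent with memory. The dependence on $M$ cannot be removed: with large
overshoot, a single extra variable in the whole network suffices to compute the
exact average in $n$ rounds.
\end{abstract}

\section{Introduction}

This paper asks how much memory a network needs in order to average quickly. In
distributed averaging, each of $n$ agents is given a real number, and all of
them try to learn the mean by exchanging messages with their neighbors.
Olshevsky and Tsitsiklis \cite{OT11} proved that on a line graph, reducing the
error by a factor $\epsilon$ takes at least $(n^2/30)\log(1/\epsilon)$ rounds if
each agent stores one real number and updates it by a fixed differentiable rule.
They asked how much can be gained from extra variables.

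The answer is now known when every agent has extra variables: the time becomes
linear in $n$ \cite{O14}. We treat the whole range in between. The quadratic
bound turns out to be the first case of a general tradeoff between the running
time and the number of agents with memory.

We first describe the model and the algorithms that are already known.

\subsection{Background and basic definitions}

\noindent{\bf Definition of local averaging algorithms with memory:}
Agents $1,\ldots,n$ are placed on a line, where $n\ge3$. The state of agent $i$
is $X_i(t)=(x_i(t),y_i(t))\in\R\times\R^{k_i}$, with $k_i\ge0$ arbitrary. The
number $x_i(0)$ is its input, and $x_i(t)$ is its estimate of the mean $\bar x$
of the inputs. The states evolve by
\begin{equation}\label{model}
y_i(0)=h_i(x_i(0)),\qquad
X_i(t+1)=f_i\big(X_{i-1}(t),X_i(t),X_{i+1}(t)\big),
\end{equation}
where the missing argument is dropped at the two ends of the line. The functions
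$f_i$ and $h_i$ are differentiable and vanish at the origin. They may depend on
$i$ and $n$ in any way. Agent $i$ is \emph{plain} if $k_i=0$, and otherwise it
\emph{has memory}. We write $m$ for the number of agents with memory.

As in \cite{OT11}, we require that for every $\epsilon>0$ there be an integer
$\tau\ge0$ such that
\[
\|x(t)-\bar x\1\|\le\epsilon\,\|x(0)-\bar x\1\|
\qquad\mbox{for all $t\ge\tau$ and all $x(0)$.}
\]
Here $\1$ is the all-ones vector and the norm is Euclidean. The least such
$\tau$ is the \emph{convergence time} $\tau(\epsilon)$. The \emph{overshoot} of
the algorithm is
\[
M=\sup_{t\ge0}\ \limsup_{x(0)\to0}\frac{\|x(t)-\bar x\1\|}{\|x(0)\|}.
\]
We will see that $1\le M<\infty$ always holds. If the error of an algorithm
never exceeds $M_0$ times its initial value, then $M\le M_0$.

\rem The condition at the origin says that a network with zero inputs stays at
rest. It prevents an agent from using its memory to count rounds, which would
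turn a fixed update rule into a time-varying one. Every linear algorithm
satisfies it. For $m=0$ it follows from the other requirements
\cite[Lemma 1]{OT11}, so the case $m=0$ is exactly the setting of
\cite[Theorem 1]{OT11}.

\subsection{Examples}

The following schemes fit the definition.

\begin{enumerate}
\item The iteration $x(t+1)=Ax(t)$ has $m=0$. Boyd, Diaconis, Sun and Xiao
\cite{BDSX06} showed that the best contraction factor of a symmetric stochastic
matrix $A$ on the line is $\cos(\pi/n)$.
\item Momentum methods \cite{MGS98,OCR10} give every agent one extra variable,
so that $m=n$. Olshevsky \cite{O14} obtained such a method with
$\tau(\epsilon)=O(n\log(2/\epsilon))$ and $M\le\sqrt2$. The benefit of giving
every agent a longer memory is studied in \cite{S14,YCZ21}.
\item Lifted Markov chains \cite{DHN00,JSS10} split the value of an agent into
several parts. On the line, one part travels to the left and another to the
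right. Again, memory is used throughout the network.
\end{enumerate}

Exact averaging in finitely many rounds is known to be possible if all agents
store their past values \cite{SH07}, or if the weights change from round to
round \cite{HJOV14}. For $m=0$ it is impossible \cite{OT11}.

\subsection{Our contribution}

Our main result is that every local averaging algorithm with memory satisfies
\[
\tau(1/4)\ge c\,\frac{n^2}{(m+1)\log 2M}
\]
for an absolute constant $c>0$. Thus, when the overshoot is bounded, the
quadratic lower bound survives any fixed number of agents with unlimited memory,
and linear time requires memory at a constant fraction of the agents. For
algorithms with memory, the earlier lower bounds known to us are only linear in
$n$ on the line. Examples are the diameter bound and the conductance bound of
\cite{AST17}.

Two constructions complement this result. The first shows that $n^2/(m+1)$ is
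the correct order for every $m$ when the overshoot is at most $2$. The second
shows that the bound must involve $M$: one extra variable at one agent allows
exact averaging in $n$ rounds.

\section{Formal statement and proof of main results}

We write $J=\1\1^T/n$. Matrix norms are Euclidean operator norms and logarithms
are natural. The letter $c$ denotes positive absolute constants.

\begin{theorem}\label{lower}
Consider a local averaging algorithm on a line of $n\ge3$ agents, $m$ of which
have memory. Its overshoot $M$ is finite, and
\begin{equation}\label{main}
\tau(\epsilon)\ge c\,\frac{n^2}{(m+1)\log 2M}
\qquad\mbox{for all }0<\epsilon\le\tfrac14 .
\end{equation}
If $m=0$, then $M=1$ and $\tau(\epsilon)\ge(n^2/7)\log(1/\epsilon)$ for all
$\epsilon>0$.
\end{theorem}

\begin{theorem}\label{upper}
For all $n\ge3$ and $0\le m\le n$, there is a linear algorithm of the form
\eqref{model} in which at most $m$ agents have memory, each of them keeps one
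extra variable, and
\[
\|x(t)-\bar x\1\|\le 2\exp\Big(-c\,\frac{(m+1)t}{n^2}\Big)\,\|x(0)-\bar x\1\|
\qquad\mbox{for all $t$ and all $x(0)$.}
\]
\end{theorem}

\begin{theorem}\label{exact}
For every $n\ge3$, there is a linear algorithm of the form \eqref{model} in
which one agent keeps one extra variable, all other agents are plain, and
$x(t)=\bar x\1$ for all $t\ge n$ and all $x(0)$.
\end{theorem}

\rem Fix $\epsilon\le1/4$ and $M_0\ge2$. By Theorems \ref{lower} and
\ref{upper}, the best convergence time with overshoot at most $M_0$ and at most
$m$ agents with memory is $\Theta(n^2/(m+1))$. The best $T$ in an error bound of
the form $M_0\exp(-t/T)\|x(0)-\bar x\1\|$ has the same order. In this regime the
order of the running time depends on how many agents have memory, and does not
depend on how much memory they have.

\rem Theorem \ref{exact} is within one round of the diameter of the line. It
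shows that the factor $\log(1/\epsilon)$, which is present for $m=0$, cannot be
inserted in \eqref{main} when $m\ge1$. By Theorem \ref{lower}, every algorithm
with the properties in Theorem \ref{exact} has overshoot exponential in $n$.

\subsection{Proof of Theorem \ref{lower}}

We start with an outline. Following \cite{OT11}, we linearize at the origin. The
proof in \cite{OT11} then finds an eigenvalue close to $1$. Theorem \ref{exact}
shows that no such eigenvalue need exist once $m\ge1$, so we study the resolvent
instead. We show that the linearization is symmetric along any stretch of plain
agents, and that its norm is barely more than $1$ in the middle of the stretch.
Each long stretch then attenuates the resolvent, and the agents with memory
cannot undo the attenuation. Parseval's identity converts the total attenuation
into a delay.

Let $A$ be the derivative at the origin of the map $X(t)\mapsto X(t+1)$. Let $B$
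be the derivative at the origin of $x(0)\mapsto X(0)$, and let $C$ be the
projection $X\mapsto x$. With one block per agent, $A$ is block tridiagonal and
$B,C$ are block diagonal. Put $K_t=CA^tB$.

\begin{lemma}\label{lin}
We have $\|K_t-J\|\le\epsilon$ for $t\ge\tau(\epsilon)$, and
$M=\sup_t\|K_t-J\|\in[1,\infty)$.
\end{lemma}
\begin{proof}
The map $x(0)\mapsto x(t)-\bar x\1$ vanishes at the origin. By the chain rule,
its derivative there is $K_t-J$. Hence the limit superior in the definition of
$M$ equals $\|K_t-J\|$. It is at most $\epsilon$ for $t\ge\tau(\epsilon)$,
because $\|x(0)-\bar x\1\|\le\|x(0)\|$. The supremum is therefore finite, and
the term $t=0$ equals $1$.
\end{proof}

Set
\[
H=M+1,\qquad \Lambda=\lceil\log 5H\rceil .
\]
Then $\|K_t\|\le H$ for all $t$, and $3\le\Lambda\le5\log 2M$. We identify a
state vector $u$ supported on plain agents with the corresponding vector of
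length $n$. For such a vector $Bu=Cu=u$, so $\|CA^tu\|\le H\|u\|$.

Let $G(z)=(z-A)^{-1}$. If $|z|>1$ and $z$ is not an eigenvalue of $A$, then
\begin{equation}\label{res}
\widehat K(z):=CG(z)B=\sum_{t\ge0}z^{-t-1}K_t,
\qquad \|\widehat K(z)\|\le\frac{H}{|z|-1}.
\end{equation}
Indeed, the identity holds for large $|z|$ and extends by analytic continuation.
We do not assume that $A$ itself is stable.

\begin{lemma}\label{sym}
If agents $p$ and $p+1$ are plain, then $A_{p,p+1}=A_{p+1,p}$.
\end{lemma}
\begin{proof}
For all but finitely many $z$, the $2\times2$ submatrix of $G(z)$ indexed by
$p,p+1$ is the inverse of the Schur complement obtained from $z-A$ by
eliminating all other agents. The agents to the left of $p$ affect only the
$(p,p)$ entry of this complement. Those to the right of $p+1$ affect only the
$(p+1,p+1)$ entry. Its off-diagonal entries are thus $-A_{p,p+1}$ and
$-A_{p+1,p}$, and so
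\[
A_{p+1,p}\,\widehat K(z)_{p,p+1}=A_{p,p+1}\,\widehat K(z)_{p+1,p}.
\]
Since $K_t\to J$, we have $(z-1)\widehat K(z)\to J$ as $z\downarrow1$. Multiply
the displayed identity by $z-1$ and take this limit.
\end{proof}

For an interval $I$ of agents, let $I[r]$ be $I$ extended by $r$ positions on
each side. We call an interval \emph{plain} if it lies in $\{1,\ldots,n\}$ and
all its agents are plain. Let $A_I$ be the matrix obtained from $A$ by setting
the rows and columns outside $I$ to zero. By Lemma \ref{sym}, $A_I$ is symmetric
when $I$ is plain.

Let $T_d$ be the Chebyshev polynomial defined by $T_d(\cos\phi)=\cos d\phi$. The
next proof uses a stopped version of Carne's expansion of $x^t$ in these
polynomials \cite{C85}.

\begin{lemma}\label{norm}
Let $b\in\{1,2,4,\ldots\}$. If $I[6\Lambda b]$ is plain, then
$\|A_I\|\le e^{1/b^2}$.
\end{lemma}
\begin{proof}
We use induction on $b$. Put $t=\Lambda b^2$, $d=3\Lambda b$ and $N=A_{I[d]}$.
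Let $u$ be a unit vector supported on $I$ with $\|A_Iu\|=\|A_I\|$. Since $N$ is
symmetric, the spectral theorem and Jensen's inequality give
$\|N^tu\|\ge\|Nu\|^t\ge\|A_I\|^t$. As $5H\le e^\Lambda$, it suffices to prove
that $\|N^tu\|\le5H$.

By locality, $q(A)u=q(N)u$ for every polynomial $q$ of degree at most $d$. If
$b=1$, then $t\le d$, and so $\|N^tu\|=\|CA^tu\|\le H$.

Suppose that $b>1$. The induction hypothesis, applied to $I[d]$ and $b/2$, gives
$\|N\|\le\beta:=e^{4/b^2}$. Let $(S_j)$ be a simple random walk started at $0$,
and let $\kappa$ be the first time at which $|S_j|=d$. For $x\ne0$, the sequence
$x^{-j}T_{|S_j|}(x)$ is a martingale. Stopping it at time $\min(t,\kappa)$ gives
the polynomial identity
\[
x^t=q(x)+\sum_{j=1}^t\Pr(\kappa=j)\,x^{t-j}T_d(x),\qquad \deg q<d .
\]
Substitute $N/\beta$ and $A/\beta$ for $x$, apply both identities to $u$, and
subtract. This yields
\[
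N^tu=A^tu+\sum_{j=1}^t\Pr(\kappa=j)\,\beta^j\,(N^{t-j}-A^{t-j})\,w,
\]
where $w=T_d(N/\beta)u=T_d(A/\beta)u$. The vector $w$ is supported on plain
agents and has norm at most $1$. Hoeffding's maximal inequality gives
$\Pr(\kappa\le t)\le2e^{-d^2/(2t)}=2e^{-9\Lambda/2}$, while
$\beta^t=e^{4\Lambda}$. Applying $C$ to both sides, we obtain
\[
\|N^tu\|\le H+2e^{-9\Lambda/2}e^{4\Lambda}(1+H)\le5H. \qedhere
\]
\end{proof}

We now show that a long plain interval attenuates everything on one side of it.
Deriving decay of an inverse from polynomial approximation is a classical idea
\cite{DMS84}. Here the spectral information is only local, and the polynomial is
chosen so that the estimate loses no power of $b$.

\begin{lemma}\label{decay}
Let $b\in\{1,2,4,\ldots\}$ and $\rho=e^{1/b^2}\cosh(1/b)$. Let $z$ satisfy
$|z|=\rho$ and not be an eigenvalue of $A$. Suppose that the interval
$[a+1,a+29\Lambda b]$ is plain, and that $\psi$ is a complex state vector for
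which $(z-A)\psi$ vanishes at all agents $i\le a+29\Lambda b$. Then
\[
\Psi(a)\le e^{-\Lambda}\,\Psi(a+29\Lambda b),
\qquad\mbox{where }\Psi(i)^2=\sum_{j\le i}|(C\psi)_j|^2 .
\]
\end{lemma}
\begin{proof}
Put $d=2\Lambda b$, $p=a+14\Lambda b+1$ and $I=[p-4d,p+4d]$. The interval
$I[6\Lambda b]$ is plain, so $\|A_I\|\le\beta:=e^{1/b^2}$ by Lemma \ref{norm}.
Consider the polynomial
\[
P(x)=\beta\,\frac{T_d(x/\beta)\,\big(T_d(z/\beta)-T_d(x/\beta)\big)}
{T_d(z/\beta)\,T_d'(z/\beta)} .
\]
The zeros of $T_d$ and of $T_d'$ lie in $[-1,1]$ and are symmetric about $0$.
Pairing opposite zeros shows that $|T_d(\zeta)|\ge T_d(|\zeta|)\ge1$ and
$|T_d'(\zeta)|\ge T_d'(|\zeta|)$ whenever $|\zeta|\ge1$. Since $\Lambda\ge3$ and
$\sinh(1/b)\le1.2/b$, we get
\[
|T_d'(z/\beta)|\ge\frac{d\sinh(d/b)}{\sinh(1/b)}\ge2b^2e^{2\Lambda},
\qquad
\max_{[-\beta,\beta]}|P|\le\frac{2\beta}{|T_d'(z/\beta)|}
\le3b^{-2}e^{-2\Lambda}.
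\]
Moreover, $P(z)=0$ and $P'(z)=-1$. Hence $P(x)=(z-x)+(z-x)^2R(x)$ for a
polynomial $R$ of degree $2d-2$.

Let $\eta$ agree with $\psi$ at the agents $i\le p$ and vanish at the others.
Then $\delta=(z-A)\eta$ is supported on $\{p,p+1\}$. Therefore
\[
g:=P(A)\eta=\delta+(z-A)R(A)\delta
\]
is supported on $[p-2d,p+2d]$. A walk of at most $2d$ steps that ends in this
interval stays in $I$. So, on this interval, $g$ agrees with $P(A_I)$ applied to
the restriction of $\eta$ to $I$. As $A_I$ is symmetric, it follows that
$\|g\|\le3b^{-2}e^{-2\Lambda}\Psi(p)$.

On the other hand, $G(z)g=\eta+R(A)\delta$ agrees with $\psi$ at all agents
$i\le a$. The vector $g$ is supported on plain agents and $\rho-1\ge b^{-2}$, so
\eqref{res} gives
\[
\Psi(a)\le\|\widehat K(z)g\|\le Hb^2\|g\|\le3He^{-2\Lambda}\Psi(p)
\le e^{-\Lambda}\Psi(p).
\]
The lemma follows because $\Psi$ is nondecreasing.
\end{proof}

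\begin{proof}[Proof of Theorem \ref{lower}]
It is enough to prove \eqref{main} for $\tau=\tau(1/4)$. Let $u$ and $v$ be the
normalized indicator vectors of the first and of the last $\lceil n/3\rceil$
agents. Since $u^TJv\ge1/3$, Lemma \ref{lin} gives
\begin{equation}\label{arrive}
u^TK_tv\ge1/12\qquad\mbox{for all }t\ge\tau .
\end{equation}
The supports of $u$ and $v$ are at distance at least $(n-1)/3\ge n/5$, so
$\tau\ge n/5$. This proves \eqref{main} if $n<348\Lambda(m+1)$.

Otherwise, let $b$ be the largest power of two with $348\Lambda(m+1)b\le n$.
There are at least $n/4$ agents between the two supports. They contain $3(m+1)$
disjoint intervals of $29\Lambda b$ agents each, and at least $2m+3$ of these
intervals are plain. Apply Lemma \ref{decay} to $\psi=G(z)Bv$ in each plain
interval, and use the monotonicity of $\Psi$ between them. For all but finitely
many $z$ with $|z|=\rho$, we obtain
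\[
|u^T\widehat K(z)v|\le e^{-(2m+3)\Lambda}\,\|\widehat K(z)v\|.
\]
We square this inequality and integrate over the circle. By Parseval's identity,
\eqref{res} and \eqref{arrive},
\[
\frac1{144}\sum_{t\ge\tau}\rho^{-2t-2}
\le e^{-2(2m+3)\Lambda}H^2\sum_{t\ge0}\rho^{-2t-2}.
\]
Thus $\tau\log\rho\ge(2m+3)\Lambda-\log12H\ge(m+1)\Lambda$. Since
$\log\rho\le2/b^2$ and $b>n/(696\Lambda(m+1))$, we conclude that
\[
\tau\ge\frac{(m+1)\Lambda b^2}{2}\ge10^{-6}\,\frac{n^2}{(m+1)\Lambda}.
\]
This proves \eqref{main}, because $\Lambda\le5\log2M$.

Finally, let $m=0$. Then $K_t=A^t\to J$ and $A$ is symmetric. Hence $AJ=JA=J$
and $\|K_t-J\|=\mu^t$, where $\mu=\|A-J\|<1$. It follows that $M=1$ and
$\mu^{\tau(\epsilon)}\le\epsilon$. It remains to check the bound
$\mu\ge\cos(\pi/n)$ of \cite{BDSX06} without assuming that $A$ is nonnegative.
Put $L={\rm Id}-A$, so that $x^TLx=\sum_iA_{i,i+1}(x_i-x_{i+1})^2$, and take
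\[
u_i=\cos\frac{(2i-1)\pi}{2n},\qquad v_i=(-1)^i\sin\frac{(2i-1)\pi}{2n}.
\]
Then $u^T\1=0$, $\|u\|=\|v\|$ and
$|u_i-u_{i+1}|=\tan(\pi/(2n))\,|v_i-v_{i+1}|$. Comparing $u^TLu$ with $v^TLv$
gives $1-\mu\le\tan^2(\pi/(2n))\,(1+\mu)$. That is,
$\mu\ge\cos(\pi/n)\ge e^{-7/n^2}$ for $n\ge3$.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

We think of the line as a chain of resistors and divide it into cells. In each
cell one agent acts as a pump. It keeps a running average of the flow through
its edge, and it supplies almost all of the voltage that this flow needs to
cross the cell. For cells of one edge this is a momentum method. The analysis
uses an energy function corrected by a cross term, as is usual for damped waves
and in hypocoercivity \cite{V09}.

If $m\le2$, we use no memory and put weight $1/4$ on every edge. This iteration
has contraction factor $\cos^2(\pi/(2n))$, which is enough.

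Let $m\ge3$, and choose $k\in\{m-2,m-1\}$ with the parity of $n-1$. Edge $e$
joins agents $e$ and $e+1$. Divide the $n-1$ edges into consecutive cells
$\mathcal C_1,\ldots,\mathcal C_k$ whose sizes $\ell_j$ are odd and differ by at
most $2$. Put $\ell=\max_j\ell_j$. Then $\ell_j\ge\ell/3$ and $k\ell\le3n$.

Let $e_j$ be the middle edge of $\mathcal C_j$. Set $r_{e_j}=4\ell_j$, and set
$r_e=4$ on all other edges. Define
\[
R_j=\sum_{e\in\mathcal C_j}r_e,\qquad\gamma=\ell/n,\qquad\theta=\Gamma\ell^2,
\]
where $\Gamma\ge1$ is an absolute constant chosen below. Note that
$\ell\le r_{e_j}\le R_j\le8\ell_j$.

We write $(\nabla x)_e=x_e-x_{e+1}$. A superscript $+$ denotes the value in the
next round, and $\Delta$ denotes the change in one round. The left endpoint of
$e_j$ keeps an extra variable, which we call $y_j$ and initialize to $0$. The
algorithm is
\begin{equation}\label{pump}
F_e=\frac{(\nabla x)_e+R_jy_j1_{\{e=e_j\}}}{r_e}\quad(e\in\mathcal C_j),\qquad
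x^+=x-\nabla^TF,\qquad
y_j^+=y_j+\frac{F_{e_j}-(1+\gamma)y_j}{\theta}.
\end{equation}
Thus $F_e$ is the amount that agent $e$ passes to agent $e+1$. The algorithm has
the form \eqref{model}. It preserves the sum of the $x_i$ and commutes with
adding a constant to all of them, so we may assume that $\bar x=0$.

We change variables so as to spread each pump over its cell. Call an agent
\emph{interior} to a cell if it is incident to two edges of that cell. Let
$\sigma_j\in\R^n$ be supported on the interior of $\mathcal C_j$ and satisfy
\[
(\nabla\sigma_j)_e=R_j1_{\{e=e_j\}}-r_e\qquad(e\in\mathcal C_j).
\]
Such a vector exists because the right-hand sides sum to zero. Its entries are
at most $2\ell$ in absolute value. It is antisymmetric about $e_j$, so
$\sigma_j^T\1=0$. Let $S$ be the matrix with columns $\sigma_j$. For $y\in\R^k$,
let $\tilde y$ be the edge vector equal to $y_j$ on $\mathcal C_j$. Put
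\[
\xi=x+Sy,\qquad g=F-\tilde y,\qquad w=\nabla^T\tilde y,\qquad a=\Delta y .
\]
The vector $w$ vanishes at interior agents, so $S^Tw=0$. From \eqref{pump},
\begin{equation}\label{new}
r_eg_e=(\nabla\xi)_e,\qquad \theta a_j=g_{e_j}-\gamma y_j,\qquad
\Delta\xi=-\nabla^Tg-w+Sa .
\end{equation}
Define the quadratic forms
\[
E=\sum_er_eg_e^2,\qquad U=\sum_jR_jy_j^2,\qquad
Q=E+\gamma U+\|w\|^2,\qquad Z=\|x\|^2+\theta U .
\]
The $\sigma_j$ have disjoint supports, $\|\nabla\|\le2$, and
$\|\nabla^T\tilde y\|\le2\|y\|$. Hence
\begin{equation}\label{est1}
\|S\|\le2\ell^{3/2},\qquad\|Sy\|^2\le4\ell^2U,\qquad\|w\|^2\le U,\qquad
\|\nabla^Tg\|^2\le E .
\end{equation}
Let $\nu_j=\sum_{e\in\mathcal C_j}|(\nabla\xi)_e|$, which bounds the oscillation
of $\xi$ on cell $j$. We also have
\begin{equation}\label{est2}
\|\nu\|^2\le8\ell E,\qquad\|S^T\xi\|\le2\ell^2\|\nu\|,\qquad
\|a\|\le2\theta^{-1}\sqrt{Q/\ell}.
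\end{equation}
The first of these is the Cauchy--Schwarz inequality, the second uses
$\sigma_j^T\1=0$, and the third follows from \eqref{new}. All constants implied
by $O(\cdot)$ below are absolute.

\begin{lemma}\label{energy}
Let $V_0=\|\xi\|^2+\theta U+2\ip{Sy}{\xi}-\|Sy\|^2+2\ip{w}{\xi}$. If $\Gamma$ is
a large enough absolute constant, then $\frac34Z\le V_0\le\frac54Z$ and
$\Delta V_0\le-Q/2$.
\end{lemma}
\begin{proof}
By \eqref{est1}, $\|Sy\|^2+\|w\|^2\le5Z/\Gamma$. Hence
$V_0=(1+O(\Gamma^{-1/2}))Z$, which gives the first claim.

By \eqref{est1} and \eqref{est2}, both $\|Sa\|$ and $\|\nabla^T\tilde a\|$ are
$O(\sqrt Q/\Gamma)$, and $\|\Delta\xi\|=O(\sqrt Q)$. In addition, each of the
quantities
\[
|\ip{Sa}{\xi}|\le\|a\|\,\|S^T\xi\|,\qquad
|\ip{\nabla^T\tilde a}{\xi}|\le\|a\|\,\|\nu\|,\qquad
\theta\sum_jR_ja_j^2
\]
is $O(Q/\Gamma)$. Put $\alpha=\sum_jR_jy_jg_{e_j}$. The definition of $\sigma_j$
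gives $\ip{Sy}{\nabla^Tg}=\alpha-\ip{w}{\xi}$. We now expand using \eqref{new}.
Up to errors $O(Q/\Gamma)$,
\begin{align*}
\Delta\|\xi\|^2&=-2E-2\ip{w}{\xi}+\|\nabla^Tg+w\|^2,\\
\Delta(\theta U)&=2\alpha-2\gamma U,\\
\Delta\big(2\ip{Sy}{\xi}-\|Sy\|^2\big)&=-2\alpha+2\ip{w}{\xi},\\
\Delta\big(2\ip{w}{\xi}\big)&=-2\ip{w}{\nabla^Tg+w}.
\end{align*}
In the third line the two terms involving $\ip{Sy}{Sa}$ cancel exactly. In the
third and fourth lines we used $S^Tw=0$. The right-hand sides add up to
\[
-2E-2\gamma U+\|\nabla^Tg\|^2-\|w\|^2\le-Q .
\]
So $\Delta V_0\le-Q+O(Q/\Gamma)$, which gives the second claim.
\end{proof}

From now on $\Gamma$ is fixed. The form $Q$ controls only the gradient of $\xi$,
and the next lemma supplies the missing control of $\|x\|^2$. Let
$s_e=x_1+\cdots+x_e$. Then $x=\nabla^Ts$, $\Delta s=-F$ and
$|s_e|\le\sqrt n\,\|x\|$.

\begin{lemma}\label{cross}
Let $p_j=\theta R_jy_j+\sigma_j^Tx$ and $V_1=\sum_jp_js_{e_j}$. Then
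$|V_1|=O(n\ell Z)$ and $\Delta V_1\ge\frac12\|x\|^2-O(n\ell Q)$.
\end{lemma}
\begin{proof}
We have $\|p\|=O(\ell^{3/2}\sqrt Z)$ and
$\sum_js_{e_j}^2\le kn\|x\|^2\le3n^2Z/\ell$. This gives the first claim.

By \eqref{new} and the definition of $\sigma_j$,
\[
\Delta p_j=\sum_{e\in\mathcal C_j}(\nabla\xi)_e-\gamma R_jy_j .
\]
Consequently,
\[
\Delta V_1=\sum_j\sum_{e\in\mathcal C_j}(\nabla\xi)_e\,s_{e_j}
-\gamma\sum_jR_jy_js_{e_j}-\sum_jp_j^+F_{e_j}.
\]
We estimate the three terms in turn. For $e\in\mathcal C_j$, the difference
$s_e-s_{e_j}$ is, up to sign, a sum of at most $\ell$ entries of $x$ interior to
the cell. Replacing $s_{e_j}$ by $s_e$ therefore changes the first term by at
most $\sqrt\ell\,\|\nu\|\,\|x\|=O(\ell\sqrt E\,\|x\|)$. After the replacement,
the term equals
\[
\ip{\nabla\xi}{s}=\ip{\xi}{x}=\|x\|^2+O(\ell\sqrt U\,\|x\|).
\]
Since $\sum_jR_j\le8n$, the second term is at most
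$\gamma\sqrt U\sqrt8\,n\|x\|=O(\ell\sqrt U\,\|x\|)$ in absolute value.

For the third term, write $S^Tx=S^T\xi-S^TSy$. The bounds \eqref{est1} and
\eqref{est2} and the formula for $\Delta p_j$ give
$\|p^+\|=O(\ell^{5/2}\sqrt{E+U})$. Also $\sum_jF_{e_j}^2\le2(E+U)/\ell$. So the
third term is $O(\ell^2(E+U))$.

Altogether, $\Delta V_1\ge\frac12\|x\|^2-O(\ell^2(E+U))$. Finally,
$\ell^2(E+U)\le\ell^2Q/\gamma=n\ell Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $V=V_0-\delta V_1/(n\ell)$, where $\delta>0$ is a small absolute constant.
Lemmas \ref{energy} and \ref{cross} give $Z/2\le V\le2Z$ and
\[
\Delta V\le-\frac Q4-\frac{\delta\|x\|^2}{2n\ell}\le-\frac{c\,V}{n\ell}.
\]
The last step uses $Q\ge\gamma U=\theta U/(\Gamma n\ell)$. Initially
$Z=\|x(0)\|^2$, so
\[
\|x(t)\|^2\le4\exp\big(-ct/(n\ell)\big)\,\|x(0)\|^2 .
\]
The theorem follows because $n\ell\le3n^2/k\le12n^2/(m+1)$.
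\end{proof}

\subsection{Proof of Theorem \ref{exact}}

We define a family of algorithms with $n$ parameters, whose eigenvalues are
given by the roots of a polynomial $\chi$. We then find degenerate parameter
values at which $\chi$ is constant, so that all its roots are at infinity. A
small perturbation moves the roots to a single distant point, and a rescaling
turns that point into the eigenvalue $0$. Perturbing a degenerate point in this
way is a known method in pole placement \cite{W96}, and it is related to the
nilpotent-Jacobian method \cite{DJOV00}. The work lies in finding such a point
on the line.

In this subsection the edges carry the labels $0,1,\ldots,n-2$, arranged from
left to right in the order
\[
\ldots,\ 5,\ 3,\ 1,\ 0,\ 2,\ 4,\ \ldots
\]
Let $g_j$ be the estimate at the left endpoint of edge $j$ minus the estimate at
its right endpoint. In each round, the left endpoint passes an amount $F_j$ to
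the right endpoint. The agent between edges $1$ and $0$ keeps the extra variable
$y$, with $y(0)=0$. The rule is
\begin{equation}\label{dead}
F_j=\frac{\lambda g_j}{r_j}\quad(j\ge1),\qquad F_0=y,\qquad
y^+=y+\frac\lambda q\,\big(\lambda g_0+F_1-r_0y\big).
\end{equation}
Here $\lambda>0$ is a scale, and $q,r_0,\ldots,r_{n-2}$ are real parameters. If
$q,r_1,\ldots,r_{n-2}$ are nonzero, the rule is well defined and has the form
\eqref{model}.

Let $s_j$ be the sum of $x_i-\bar x$ over the agents to the left of edge $j$.
Then $s^+=s-F$ and $g=Ds$. Here $D$ is the tridiagonal matrix, in the
left-to-right order of the edges, with diagonal entries $2$ and off-diagonal
entries $-1$. Thus $(s,y)$ evolves by a linear map of $\R^n$.

Suppose that $(s,y)$ is a complex eigenvector of this map, and write its
eigenvalue as $1+\lambda\omega$. Then $F=-\lambda\omega s$. In particular
$y=-\lambda\omega s_0$, so $s\ne0$. Substituting in \eqref{dead} gives
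\[
(Ds)_j+r_j\omega s_j=0\quad(j\ge1),\qquad
(Ds)_0+(r_0\omega+q\omega^2)s_0-\omega s_1=0 .
\]
Write these equations as $N(\omega)s=0$, and let $\chi(\omega)=\det N(\omega)$.
Every eigenvalue $1+\lambda\omega$ therefore satisfies $\chi(\omega)=0$.

The tridiagonal matrix $N(\omega)$ does not involve $\lambda$, and it is defined
for all values of the parameters. The polynomial $\chi$ has degree at most $n$.
Its constant term is $\det D=n$, and its coefficient of $\omega^n$ is
$q\,r_1\cdots r_{n-2}$.

\begin{lemma}\label{degenerate}
At the parameter values
\begin{equation}\label{point}
q=r_0=0,\qquad r_j=\frac1{j(j+1)}\quad(1\le j\le n-2),
\end{equation}
the polynomial $\chi$ is identically equal to $n$. At this point, the map from
$(q,r_0,\ldots,r_{n-2})$ to the coefficients of $\omega,\ldots,\omega^n$ in
$\chi$ has an invertible derivative.
\end{lemma}
\begin{proof}
Define polynomials $P_{-1},\ldots,P_{n+2}$ by $P_n=P_{n-1}=0$,
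$P_{n-2}=P_{n-3}=1$ and
\begin{equation}\label{rec}
P_{j-2}-2P_j+P_{j+2}=\frac{\omega}{j(j+1)}\,P_j\qquad(1\le j\le n).
\end{equation}
In particular, $P_{n+1}=-1$. By the three-term recurrence for tridiagonal
determinants, $P_j$ is the principal minor of $N$ on the labels
$j+2,j+4,\ldots$, for $-1\le j\le n-2$. Its degree is
$\lfloor(n-2-j)/2\rfloor$.

The values \eqref{point} are chosen so that a discrete Darboux transformation
exchanges the two halves of the line. Namely, put
\[
W_j=(j+1)P_{j-1}-jP_{j+1}\qquad(0\le j\le n).
\]
For $2\le j\le n-2$ we compute
\begin{align*}
W_{j-2}-2W_j+W_{j+2}
&=(j-1)(P_{j-3}-2P_{j-1}+P_{j+1})-(j+2)(P_{j-1}-2P_{j+1}+P_{j+3})\\
&=\omega\Big(\frac{P_{j-1}}{j}-\frac{P_{j+1}}{j+1}\Big)
=\frac{\omega}{j(j+1)}\,W_j .
\end{align*}
So the $W_j$ also satisfy \eqref{rec} in this range. Using \eqref{rec} for
$j=1$ and $j=2$, we find the first four values:
\begin{align*}
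W_0&=P_{-1},&W_2&=2P_{-1}-(1+\omega)P_1,\\
W_1&=2P_0-P_2,&W_3&=(2+\omega/2)W_1-(1+\omega)P_0 .
\end{align*}
We have $N_{00}=2$, $N_{11}=2+\omega/2$ and $N_{01}N_{10}=1+\omega$. These
formulas therefore show that, for $j\le3$, the polynomial $W_j$ is the principal
minor of $N$ obtained by deleting the labels $j,j+2,j+4,\ldots$. The recurrence
extends this description to all $j\le n$. For $j=n$ nothing is deleted, so
\[
\chi=W_n=(n+1)P_{n-1}-nP_{n+1}=n .
\]

Next, $W_{n-1}=n$ and $W_{n-2}=n-1$, while $W_{n-3}=(n-2)P_{n-4}-(n-3)$ has
degree $1$. Running the recurrence downward shows that $W_j$ has degree exactly
$\lceil(n-2-j)/2\rceil$ for $0\le j\le n-2$. Deleting row and column $j$ splits
$N$ into two blocks with determinants $P_j$ and $W_j$. Hence
\[
\frac{\partial\chi}{\partial r_j}=\omega P_jW_j\quad(0\le j\le n-2),\qquad
\frac{\partial\chi}{\partial q}=\omega^2P_0W_0 .
\]
These polynomials have no constant term, and their degrees are $n-1-j$ and $n$,
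respectively. Each of the degrees $1,\ldots,n$ occurs once, so the derivative is
invertible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
By Lemma \ref{degenerate} and the inverse function theorem, for every
sufficiently small $\lambda>0$ there are real parameters near \eqref{point} for
which
\[
\chi(\omega)=n\,(1+\lambda\omega)^n .
\]
Comparing leading coefficients gives $q\,r_1\cdots r_{n-2}=n\lambda^n\ne0$. So
the rule \eqref{dead} is well defined for these parameters and this $\lambda$.
Every eigenvalue $1+\lambda\omega$ of the map $(s,y)\mapsto(s^+,y^+)$ satisfies
$\chi(\omega)=0$ and hence equals $0$. The map is therefore nilpotent. Since it
acts on $\R^n$, we have $s(t)=0$, and thus $x(t)=\bar x\1$, for all $t\ge n$.
\end{proof}

\rem Theorem \ref{lower} lets every agent read the entire state of its
neighbors. The algorithms \eqref{pump} and \eqref{dead} need less: in each
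round, one real number is sent in each direction along each edge. Their
coefficients do depend on $n$ and on the position of the agent.

\section{Conclusions}

With overshoot at most $2$, averaging to a fixed accuracy on the line takes
$\Theta(n^2/(m+1))$ rounds when $m$ agents have memory. Without a bound on the
overshoot, one extra variable already gives the exact average in $n$ rounds.
Several questions remain.

\begin{enumerate}
\item We have shown that \eqref{main} must depend on $M$, but not that the
factor $\log2M$ is sharp. What is the best convergence time when $M$ grows with
$n$? Does the amount of memory per agent then matter?
\item For $m\ge1$ and bounded overshoot, our upper and lower bounds on
$\tau(\epsilon)$ differ by a factor $\log(1/\epsilon)$. What is the correct
dependence on $\epsilon$ when each agent has a bounded number of variables?
\item Lemma \ref{sym} relies on the fact that every edge of the line is a
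bridge. What is the tradeoff between time and memory on cycles and grids?
\end{enumerate}

\end{document}
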